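# Optimal decay exponents for preconditioned Tikhonov regularised monotone systems and their proximal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a bounded, self-adjoint, coercive preconditioner $C$ on a real Hilbert space of dimension at least two. We determine the optimal decay exponent of the residual for the system $C\dot u+Mu+\frac at u\ni0$ and for its implicit discretization, when $M$ ranges over the maximally monotone operators having a zero. Let $c_1\ge c_2$ be the two largest eigenvalues of $C$, in the min-max sense, and let $\rho=\frac a2(c_1^{-1}+c_2^{-1})$. The residual is $O(t^{-\min\{1,\rho\}})$ for the system and $O(k^{-\min\{1,(1+\rho)/2\}})$ for the algorithm, with no logarithm at $\rho=1$. Planar examples show that neither exponent can be increased, the second in the sense of the worst case over $M$ at each iteration. Thus the exponent $1$ is guaranteed exactly when $a$ is at least the harmonic mean of $c_1$ and $c_2$. This threshold can be arbitrarily smaller than the threshold $2c_1$ of Battahi, Chbani and Riahi. The proof rests on an equipartition inequality for orbits of monotone operators.

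**Keywords.** Maximally monotone operator; Preconditioning; Tikhonov regularization; Optimal rate of convergence; Lower bound.

## 1. Introduction

We consider the inclusion $0\in Mu$ under the assumptions

$$
\begin{cases}
*\ \ \mathcal H \text{ is a real Hilbert space and } \dim\mathcal H\ge2,\\
*\ \ M:\mathcal H\to2^{\mathcal H}\text{ is maximally monotone and }M^{-1}0\neq\emptyset,\\
*\ \ C:\mathcal H\to\mathcal H\text{ is linear, bounded, self-adjoint and coercive.}
\end{cases}\tag{H$_0$}
$$

Let $\bar u$ be the zero of least norm. To reach it, Battahi, Chbani and Riahi [1] study the system

$$C\dot u(t)+Mu(t)+\frac at\,u(t)\ni0,\qquad t\ge t_0>0,\tag{S$_0$}$$

and the algorithm

$$C(u_k-u_{k-1})+\xi_k+\varepsilon_ku_k=0,\qquad \xi_k\in Mu_k,\qquad \varepsilon_k=\frac a{k+\sigma},\qquad k\ge1,\tag{S$_k$}$$

where $a>0$ and $\sigma>-1$. A suitable choice of $C$ turns (S$_k$) into a regularised version of the Chambolle–Pock method [2].

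With $\delta=a/\|C\|$, Theorem 3.2 of [1] bounds the residual by $O(t^{-\min\{1,\delta/2\}})$, with an extra factor $\sqrt{\ln t}$ when $\delta=2$. Theorem 4.2 of [1] is the discrete analogue. (We read it with $1/\|C\|$ in place of its constant $\beta$, as the comparison of norms leading to [1, (4.3)] requires.) We ask how far these rates can be improved for a given $C$.

Let us recall what is known for $C=I$. Strong convergence of the regularised flow was studied by Cominetti, Peypouquet and Sorin [3]. Suh, Park and Ryu [4] found the sharp rate $t^{-\min\{1,a\}}$ for the anchored flow in $\mathbb R^n$, and the same upper bound for a discretization by reflected resolvents. Boţ and Nguyen [5] obtained residual rates in Hilbert spaces. Without regularization, the proximal algorithm has residual $O(k^{-1/2})$ [6], and Gu and Yang [7] showed that this is attained by a rotation depending on $k$.

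Halpern's iteration has residual $O(1/k)$ [8, 9] and can be applied to the preconditioned resolvent. It then selects the zero of least $C$-norm, which in general differs from $\bar u$. Contraction arguments, such as those for viscosity schemes in [10, 11], use only the modulus of strong monotonicity of the regularising term. For (S$_0$) this modulus depends on $C$ only through $\|C\|$.

We show that a second spectral quantity enters. Put

$$c_1=\|C\|,\qquad c_2=\sup_{\dim V=2}\ \min_{x\in V,\ \|x\|=1}\langle Cx,x\rangle,\qquad \rho=\frac a2\Big(\frac1{c_1}+\frac1{c_2}\Big),\qquad \hat\rho=\min\{1,\rho\}.$$

The results compare with [1] as follows. Note that $\rho\ge\delta$.

| | Bound in [1] | Optimal value |
|---|---|---|
| Exponent for (S$_0$) | $\min\{1,\delta/2\}$ | $\min\{1,\rho\}$ |
| Exponent for (S$_k$) | $\min\{1,\delta/2\}$ | $\min\{1,(1+\rho)/2\}$ |
| Condition for $O(1/t)$ and $O(1/k)$ | $a>2c_1$ | $a\ge 2c_1c_2/(c_1+c_2)$ |

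The upper bounds are Theorems 4.1 and 5.1. The lower bounds are in Theorem 6.1; for (S$_k$) with $\rho<1$, they concern estimates that are uniform in $M$.

The intuition is that a persistent oscillation of a monotone flow is a rotation, and a rotation puts at most half of its energy in any one direction. Section 3 proves a quantitative form of this statement for arbitrary monotone operators. It then combines it with an energy that compares all pairs of iterates.

## 2. Notations and Preliminaries

We write $\langle x,y\rangle_C=\langle Cx,y\rangle$ and $|x|^2=\langle x,x\rangle_C$. The element of least norm of $Mu$ is $M^\circ u$. For $k\ge1$ we set $t_k=k+\sigma$.

Constants $c$, and those implied by $\lesssim$ and $\asymp$, may depend on $C,a,\sigma$ and on fixed auxiliary exponents and cut-off profiles. They do not depend on $M$, the initial data or any index.

Let $b_l=a/c_l$ and $\gamma=(b_2-b_1)/2$. If $c_2<c_1$, the min-max principle shows that $c_1$ is a simple eigenvalue, with an eigenvector $e$, and that $C\le c_2I$ on $e^\perp$. If $c_2=c_1$, let $e$ be any nonzero vector. Normalise $|e|=1$ and put $q(x)=2\langle x,e\rangle_C^2-|x|^2$. Then

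$$|q(x)|\le|x|^2,\qquad a\|x\|^2\ge b_1|x|^2,\qquad a\|x\|^2\ge\rho|x|^2-\gamma q(x).\tag{2.1}$$

On the complexification of $\mathcal H$, extend $q$ and $|\cdot|^2$ as Hermitian forms, and let $z\cdot z'$ be the *bilinear* extension of $\langle\cdot,\cdot\rangle_C$. If $z=z_1e+z'$ with $z'\cdot e=0$, then

$$q(z)=|z_1|^2-|z'|^2\le|z_1^2|-|z'\cdot z'|\le|z\cdot z|.\tag{2.2}$$

For a sequence generated by (S$_k$), set $v_k=u_k-u_{k-1}$ and $Q_k=\|u_k\|^2$. Define the nonnegative symmetric arrays

$$G_{jk}=|u_j-u_k|^2,\qquad D_{jk}=2\langle\xi_j-\xi_k,u_j-u_k\rangle+|v_j-v_k|^2,\qquad \mu_{jk}=D_{jk}+\frac{G_{jk}}{\min\{j,k\}}.$$

**Lemma 2.1.** *Suppose that (S$_k$) holds for $k>n$, where $n\ge0$. Then:*

1. *$\sup_{k\ge n}\|u_k\|\lesssim\|u_n\|+\|\bar u\|$;*
2. *$|v_{k+1}|\le|v_k|+c\|u_k\|/k^2$ for $k>n$;*
3. *for $j,k>n$,*
$$G_{j-1,k-1}-G_{jk}=D_{jk}+(\varepsilon_j+\varepsilon_k)\|u_j-u_k\|^2+(\varepsilon_j-\varepsilon_k)(Q_j-Q_k).\tag{2.3}$$

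*Proof.* (1) Pairing (S$_k$) with $u_k-\bar u$ gives
$$|u_k-\bar u|^2-|u_{k-1}-\bar u|^2\le\varepsilon_k\big(\|\bar u\|^2-|u_k-\bar u|^2/c_1\big).$$
Hence $|u_k-\bar u|^2\le\max\{|u_n-\bar u|^2,c_1\|\bar u\|^2\}$.

(2) Subtract two consecutive equations and pair with $v_{k+1}$. Monotonicity gives $|v_{k+1}|^2\le\langle v_k,v_{k+1}\rangle_C+(\varepsilon_k-\varepsilon_{k+1})\langle u_k,v_{k+1}\rangle$.

(3) Subtract the equations of indices $j$ and $k$, and pair with $2(u_j-u_k)$. □

We also use the kernel of the discrete fractional Laplacian (see [12]). For $0<p\le1$,
$$S_p(\omega):=|1-e^{i\omega}|^{2p}=\sum_{m\in\mathbb Z}\kappa_p(m)(1-\cos m\omega).$$
Here $\kappa_p(0)=0$, the kernel $\kappa_1$ is the indicator function of $\{-1,1\}$, and for $p<1$ and $m\ne0$,
$$\kappa_p(m)=\frac{\Gamma(2p+1)\sin\pi p}{\pi}\,\frac{\Gamma(|m|-p)}{\Gamma(|m|+1+p)}\asymp|m|^{-1-2p}.$$

Finally, fix a real $\varphi\in C_c^\infty((1/4,1))$ with $\sum_{l\in\mathbb Z}\varphi(2^l\omega)^2=1$ for all $\omega>0$.

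## 3. Energy Estimates

In this section $n\ge1$ is an integer, (S$_k$) holds for $k>n$, and

$$\sup_{k\ge n}\|u_k\|\le R,\qquad\|u_{n+1}-u_n\|\le R/n.\tag{H$_1$}$$

The estimates are uniform in $n$, which will allow us to pass to continuous time.

### 3.1. An equipartition inequality

The form $q$ measures the excess of the energy along $e$ over the energy in all other directions. The next result bounds this excess by $\mu$. Its proof uses a standard Littlewood–Paley decomposition.

**Proposition 3.1.** *Let $0<p\le1$, let $T\ge16n$ be a power of two, and let $I_T=\mathbb Z\cap[T/2,8T]$. Let $\chi$ be a real smooth function supported in $[T,4T]$, with $|\chi^{(l)}|\lesssim T^{-l}$ for $0\le l\le5$. Then, writing $\chi_k=\chi(k)$,*

$$\sum_{j,k}\chi_j\chi_k\,\kappa_p(k-j)\,q(u_j-u_k)\ \le\ c\sum_{j,k\in I_T,\ j\ne k}\frac{\mu_{jk}}{|k-j|^{2p}}.\tag{3.1}$$

*Proof.* Denote the sum on the right by $\mathcal R$.

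*Step 1: passage to frequencies.* For $k\in I_T$, let $x_k$ be $u_k$ minus the mean of $u$ over $I_T$, and let $x_k=0$ otherwise. Then
$$X:=\sum_k|x_k|^2=\frac1{2|I_T|}\sum_{j,k\in I_T}G_{jk},\qquad\text{so}\qquad T^{-2p}X\lesssim\mathcal R.$$
Put $y_k=\chi_kx_k$ and $\hat y(\omega)=\sum_k y_ke^{-ik\omega}$. We have
$$q(y_j-y_k)=\chi_j\chi_kq(x_j-x_k)+(\chi_j-\chi_k)\big(\chi_jq(x_j)-\chi_kq(x_k)\big).$$
Since $\kappa_p$ is even,
$$\Big|\sum_k\kappa_p(k-j)(\chi_j-\chi_k)\Big|\lesssim\sum_m\kappa_p(m)\min\{1,m^2/T^2\}\lesssim T^{-2p}.$$
By Parseval's identity, the left side of (3.1) therefore equals
$$\frac2\pi\int_0^\pi S_p(\omega)\,q(\hat y(\omega))\,d\omega+O(T^{-2p}X).$$

Let $h$ run through the powers of two in $[1,T]$. The function $1-\sum_h\varphi(h\omega)^2$ takes values in $[0,1]$ and vanishes on $[1/T,1/2]$. Its contribution to the integral over $[0,1/T]$ is $O(T^{-2p}X)$. Its contribution over $[1/2,\pi]$ is at most a constant times
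$$\sum_k|y_{k+1}-2y_k+y_{k-1}|^2\lesssim\sum_{k,k+1\in I_T}\Big(|v_{k+1}-v_k|^2+\frac{|v_{k+1}|^2}{T^2}\Big)+\frac X{T^4}\lesssim\mathcal R.$$

It remains to treat each band. Fix $h$ and, for $r\in\mathbb Z$, define
$$\Psi(\omega)=h^p\sqrt{S_p(\omega)}\,\varphi(h\omega),\qquad\psi_k=\frac1{2\pi}\int\Psi(\omega)e^{-ik\omega}d\omega,\qquad z_r=\sum_k\psi_{k-r}\,y_k.$$
By Parseval's identity and (2.2), the contribution of the band is
$$4h^{-2p}\sum_rq(z_r)\le4h^{-2p}\sum_r|z_r\cdot z_r|.\tag{3.2}$$

*Step 2: reduction to distances.* The function $\Psi$ is supported in $[1/(4h),1/h]$ and satisfies $|\Psi^{(l)}|\lesssim h^l$. Integration by parts gives $|\psi_k|\lesssim h^{-1}E_k$, where $E_k=(1+|k|/h)^{-4}$. Fix $r$ and put $f_k=\chi_k\psi_{k-r}$. By polarization,
$$z_r\cdot z_r=-\frac12\sum_{j,k}f_jf_kG_{jk}+\Big(\sum_jf_j\Big)\Big(\sum_kf_k|x_k|^2\Big).\tag{3.3}$$
Dividing $\Psi$ by $(e^{-i\omega}-1)^3$ shows that $\psi$ is the third difference of a sequence of $\ell^1$-norm $O(h^3)$. Three summations by parts then give $|\sum_jf_j|\lesssim(h/T)^3$. Hence the moduli of the last term of (3.3) sum over $r$ to $O((h/T)^3X)$.

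*Step 3: use of monotonicity.* Let $\nabla_1,\nabla_2$ be the forward differences in $j$ and $k$, and let $\nabla W_{jk}=W_{j+1,k+1}-W_{jk}$. Define
$$\Theta_{jk}=\frac1{4\pi^2}\iint\frac{\Psi(\omega)\Psi(\omega')\,e^{-i(j-r)\omega-i(k-r)\omega'}}{(e^{-i(\omega+\omega')}-1)(e^{-i\omega}-1)^2(e^{-i\omega'}-1)^2}\,d\omega\,d\omega'.$$
Both frequencies are positive, so $\omega+\omega'\in[1/(2h),2/h]$. Each of the five factors in the denominator thus has modulus $\asymp1/h$. Integrating by parts in both variables, we obtain
$$\nabla\nabla_1^2\nabla_2^2\Theta_{jk}=\psi_{j-r}\psi_{k-r},\qquad|\nabla_1^l\nabla_2^{l'}\Theta_{jk}|\lesssim h^{3-l-l'}E_{j-r}E_{k-r}\quad(l+l'\le5).$$

Consider the array, supported in $[T-2,4T]^2$,
$$W_{jk}=t_jt_k\,\nabla_1^2\nabla_2^2\Big(\frac{\chi_j\chi_k}{t_jt_k}\Theta_{jk}\Big).$$
In the discrete Leibniz rule, a difference falling on $\Theta$ gains a factor $1/h$, and any other difference gains $1/T\le1/h$. Consequently
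$$|W_{jk}|\lesssim\frac{E_{j-r}E_{k-r}}h,\qquad|\nabla W_{jk}-f_jf_k|\lesssim\frac{E_{j-r}E_{k-r}}{hT}.\tag{3.4}$$

Summation by parts gives $\sum(\nabla W_{jk})G_{jk}=\sum W_{jk}(G_{j-1,k-1}-G_{jk})$, and we insert (2.3). The last term of (2.3) contributes exactly zero. Indeed,
$$t_jt_k(\varepsilon_j-\varepsilon_k)(Q_j-Q_k)=a(k-j)Q_j-a(k-j)Q_k$$
is the sum of a function affine in $k$ and a function affine in $j$, while $W_{jk}/(t_jt_k)$ is a second difference in each variable. The other two terms of (2.3) are $O(\mu_{jk})$. With (3.4), this yields
$$\Big|\sum_{j,k}f_jf_kG_{jk}\Big|\lesssim\frac1h\sum_{j,k\in I_T}E_{j-r}E_{k-r}\,\mu_{jk}.$$

Since $\sum_rE_{j-r}E_{k-r}\lesssim hE_{k-j}$, the right side of (3.2) is at most
$$c\,h^{-2p}\Big(\sum_{j,k\in I_T}E_{k-j}\,\mu_{jk}+(h/T)^3X\Big).$$
We conclude by summing over $h$, using $\mu_{kk}=0$ and the bounds
$$\sum_hh^{-2p}(1+|m|/h)^{-4}\lesssim|m|^{-2p}\quad(m\neq0),\qquad\sum_hh^{-2p}(h/T)^3\lesssim T^{-2p}.\qquad\square$$

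### 3.2. An energy over all pairs of iterates

**Proposition 3.2.** *Let $0\le\nu<1$ and $0<\lambda\le\min\{\rho,1-\nu\}$. Put $p=\lambda+\nu$ and $w^\lambda_{jk}=n^{2\nu}(jk)^\lambda\kappa_p(k-j)$. Then:*

1. *$\sum_{N<j,k\le2N}w^\lambda_{jk}\,\mu_{jk}\lesssim R^2$ for every integer $N\ge n$;*
2. *if $\lambda<\rho$, then $\sum_{j,k>n}w^\lambda_{jk}\,\mu_{jk}\lesssim R^2$.*

*Proof.* By (H$_1$) and Lemma 2.1(2), $|v_k|\lesssim R/n$ for all $k>n$. Hence $G_{jk}\lesssim R^2\min\{1,(k-j)^2/n^2\}$. Splitting the sum at $k-j=n$, we obtain, for every fixed $K$,
$$\sum_{k>j}w^\lambda_{jk}G_{jk}\le c(K)R^2\qquad(n\le j\le Kn).\tag{3.5}$$

*Step 1: the weighted inequality.* Fix a smooth nonincreasing $\eta:[0,\infty)\to[0,1]$ with $\eta(0)=1$, $\eta'<0$ on $[1,3]$, and $\eta=0$ on $[4,\infty)$. For $j,k>n$ set
$$\alpha_k=\frac{\Gamma(k+p)}{k!},\qquad P_k=t_k\alpha_k\Big(\frac nk\Big)^\nu,\qquad\eta_k=\eta\Big(\frac kN\Big),$$
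$$\Omega_{jk}=P_jP_k\,\eta_j\eta_k\,\kappa_p(k-j),\qquad\ell_{jk}=\frac1{t_j}+\frac1{t_k}.$$
Then $P_k\asymp n^\nu k^\lambda$. More precisely,
$$P_k=n^\nu k^\lambda\big(1+O(1/k)\big),\qquad P_{k+1}/P_k=1+\lambda/t_k+O(k^{-2}).$$
Since $\eta$ is nonincreasing and $\eta'<0$ on $[1,3]$, it follows that, for $j<k$,
$$\Omega_{jk}-\Omega_{j+1,k+1}\ge-\Big(\lambda\ell_{jk}+\frac c{j^2}\Big)\Omega_{jk}+\frac{w^\lambda_{jk}}{cN}\,\mathbf 1_{\{N<j<k\le2N\}}.$$

Multiply (2.3) by $\Omega_{jk}$, sum over $n<j<k$, and sum by parts along the diagonals. The boundary term $\sum_{k>n}\Omega_{n+1,k+1}G_{nk}$ is $O(R^2)$ by (3.5). The sum containing $Q$ is $O(R^2)$ by Lemma A.1, applied with $\theta_k=(n/k)^\nu\eta_k$ for $k>n$ and $\theta_k=0$ otherwise. Thus, with unmarked sums running over $n<j<k$,

$$
\begin{aligned}
\sum\Omega_{jk}D_{jk}&+\frac1{cN}\sum_{N<j<k\le2N}w^\lambda_{jk}G_{jk}+\sum\Omega_{jk}\ell_{jk}\big(a\|u_j-u_k\|^2-\lambda G_{jk}\big)\\
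&\le cR^2+c\sum\frac{\Omega_{jk}G_{jk}}{j^2}.
\end{aligned}\tag{3.6}
$$

*Step 2: the case $\lambda<b_1$.* By (2.1), the third sum in (3.6) is at least $(b_1-\lambda)\sum\Omega_{jk}\ell_{jk}G_{jk}$. For a large fixed $K$, half of this absorbs the terms on the right with $j\ge K$. The terms with $j<K$ are $O(R^2)$ by (3.5). Letting $N\to\infty$ proves (2), and hence (1).

*Step 3: raising the exponent.* Suppose that (2) holds, with the same $\nu$, for some $\lambda'>0$ with $0<\lambda-\lambda'\le1/2$. For $j<k$ put $d_{jk}=\min\{1,(k-j)/j\}$. Considering $k\le2j$ and $k>2j$ separately shows that $\big(jk/(k-j)^2\big)^{\lambda-\lambda'}d_{jk}\lesssim1$. Since $\lambda'+\nu<1$, this means that
$$n^{2\nu}(jk)^\lambda(k-j)^{-1-2p}\,d_{jk}\lesssim w^{\lambda'}_{jk}.\tag{3.7}$$
In particular $\sum w^\lambda_{jk}d_{jk}G_{jk}/j\lesssim R^2$. As $1/j\le d_{jk}$, the right side of (3.6) is $O(R^2)$.

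For $T$ a power of two, let $\chi^T(t)=(t/T)^{\lambda-1/2}\eta(t/N)\varphi(t/(4T))$. This function vanishes identically if $T\ge4N$, so it satisfies the hypotheses of Proposition 3.1 uniformly in $T$ and $N$. We have
$$\ell_{jk}=\frac2{\sqrt{jk}}+O\Big(\frac{d_{jk}}j\Big),\qquad\sum_{T\in2^{\mathbb Z}}\varphi\Big(\frac j{4T}\Big)\varphi\Big(\frac k{4T}\Big)=1+O(d_{jk}).$$
When $j\ge64n$, only values $T\ge16n$ occur in the last sum. Hence
$$\Omega_{jk}\ell_{jk}=2n^{2\nu}\sum_{T\ge16n}T^{2\lambda-1}\chi^T_j\chi^T_k\,\kappa_p(k-j)+O\Big(\frac{w^\lambda_{jk}}j\big(d_{jk}+\mathbf 1_{\{j<64n\}}\big)\Big).$$

Multiply by $q(u_j-u_k)$ and sum. The error term contributes $O(R^2)$, by (2.1), (3.5) and (3.7). Proposition 3.1 then gives
$$\sum\Omega_{jk}\ell_{jk}\,q(u_j-u_k)\le cR^2+c\,n^{2\nu}\sum_{T\ge16n}\ \sum_{j<k\text{ in }I_T}\frac{T^{2\lambda-1}\mu_{jk}}{(k-j)^{2p}}\lesssim R^2.$$
The last inequality follows from (3.7), because $(k-j)/T\lesssim d_{jk}$ on $I_T$ and each index lies in at most five sets $I_T$.

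By (2.1), the third sum in (3.6) is therefore at least $(\rho-\lambda)\sum\Omega_{jk}\ell_{jk}G_{jk}-cR^2$. This proves (1). If $\lambda<\rho$, letting $N\to\infty$ proves (2). Every admissible $\lambda\ge b_1$ is reached from $b_1/2$ in at most two such steps. □

**Corollary 3.1.** *Under (H$_1$), we have $|v_k|\lesssim\frac Rn\big(\frac nk\big)^{\hat\rho}$ for all $k>n$.*

*Proof.* For $k<4n$, use $|v_k|\lesssim R/n$. Otherwise, apply Proposition 3.2(1) with $\lambda=\hat\rho$, $\nu=1-\hat\rho$ and $N=\lfloor k/2\rfloor$. Then $p=1$, and
$$\frac1N\sum_{j=N+2}^{2N}|v_j|^2\lesssim\frac{R^2}{n^2}\Big(\frac nN\Big)^{2\hat\rho}.$$
So some $j\in(N,2N]$ satisfies $|v_j|\lesssim(R/n)(n/N)^{\hat\rho}$. Lemma 2.1(2) gives $|v_k|\le|v_j|+cR/N$, and the claim follows. □

## 4. Continuous Asymptotic Behaviour

**Theorem 4.1.** *Assume (H$_0$). Let $u$ be a locally absolutely continuous solution of (S$_0$) with $u(t_0)\in\operatorname{dom}M$, and put $R_0=\|u(t_0)\|+\|\bar u\|+t_0\|M^\circ u(t_0)\|$. Then*
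$$\|\dot u(t)\|+\|M^\circ u(t)\|\le c\,\frac{R_0}{t_0}\Big(\frac{t_0}t\Big)^{\min\{1,\rho\}}$$
*for almost every $t\ge t_0$, where $c$ depends only on $C$ and $a$. The bound on $M^\circ u(t)$ holds for every $t\ge t_0$.*

*Proof.* Let $\tau=t_0/n$. Run (S$_k$) for $k>n$ with $\sigma=0$, the operator $\tau M$, and $u_n=u(t_0)$. Monotonicity gives
$$|v_{n+1}|^2\le-\langle\tau M^\circ u_n+\varepsilon_{n+1}u_n,\ v_{n+1}\rangle.$$
Together with Lemma 2.1(1), this shows that (H$_1$) holds with $R=cR_0$.

Let $U_n$ be the piecewise affine function with $U_n(k\tau)=u_k$, and let $\tilde U_n=u_k$ on $((k-1)\tau,k\tau]$. Corollary 3.1 gives
$$|\dot U_n(t)|\lesssim\frac{R_0}{t_0}\Big(\frac{t_0}t\Big)^{\hat\rho}.\tag{4.1}$$
As $n\to\infty$, we have $|U_n-\tilde U_n|=O(\tau)$, and the set $C\dot U_n+M\tilde U_n+\frac at\tilde U_n$ contains an element of norm $O(\tau)$. Compare this with (S$_0$), using the monotonicity of $M+\frac atI$. On each bounded interval we get $\langle\dot U_n-\dot u,\tilde U_n-u\rangle_C\le O(\tau)$, and hence
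$$\frac d{dt}|U_n-u|^2\le O(\tau)\,(1+|\dot u|).$$
Thus $U_n\to u$ locally uniformly, and (4.1) passes to $\dot u$.

The inclusion $-C\dot u-\frac atu\in Mu$ gives the residual bound almost everywhere. It extends to every $t$ because the graph of $M$ is sequentially closed for the strong–weak topology. □

## 5. The Implicit Algorithms

### 5.1. Zeros of monotone operators

**Theorem 5.1.** *Assume (H$_0$), and let $\{u_k\}$ be generated by (S$_k$) from $u_0\in\mathcal H$.*

1. *There is $c$, depending only on $C,a,\sigma$, such that for all $k\ge1$,*
$$\|u_k-u_{k-1}\|+\|\xi_k\|\le c\,(\|u_0\|+\|\bar u\|)\,k^{-\min\{1,(1+\rho)/2\}}.$$
2. *If $\rho>1$, then $k\xi_k\to-a\bar u$ strongly.*

*Proof.* (1) By Lemma 2.1(1), (H$_1$) holds with $n=1$ and $R=c(\|u_0\|+\|\bar u\|)$. Since $\xi_k=-Cv_k-\varepsilon_ku_k$, it suffices to bound $v_k$ for $k$ larger than an absolute constant. If $\rho\ge1$, this is Corollary 3.1.

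Let $\rho<1$, and put $N=\lfloor k/2\rfloor$ and $L=\lceil\sqrt N\rceil$. For $N<j\le3N/2$ and $L<l\le2L$, write
$$l\,v_j=(u_{j+l}-u_j)+\sum_{m=1}^l(v_j-v_{j+m}).$$
Then $|v_j|^2\le\frac2NG_{j,j+l}+\frac2L\sum_{m\le2L}D_{j,j+m}$. Averaging over $l$ gives $|v_j|^2\lesssim\frac1L\sum_{m\le2L}\mu_{j,j+m}$.

Now apply Proposition 3.2(1) with $\nu=0$ and $\lambda=\rho$. On the pairs just used, its weights are $\gtrsim N^{2\rho}L^{-1-2\rho}$. Therefore
$$\sum_{N<j\le3N/2}|v_j|^2\lesssim R^2L^{2\rho}N^{-2\rho}\lesssim R^2N^{-\rho}.$$
Some $j$ in this range satisfies $|v_j|\lesssim RN^{-(1+\rho)/2}$, and Lemma 2.1(2) transfers the bound to $v_k$.

(2) Proposition 3.2(2), with $\nu=0$ and $\lambda=1$, gives $\sum_jj|v_j|^2<\infty$. For $0<\epsilon<1/2$, it follows that $k\min_{(1-\epsilon)k\le j\le k}|v_j|\to0$. By Lemma 2.1(2), $\limsup_k k|v_k|\le cR\epsilon$. Hence $kv_k\to0$. Finally, $u_k\to\bar u$ strongly for every $a>0$ by [1, Theorem 4.1(4)], so $k\xi_k\to-a\bar u$. □

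### 5.2. Application to composite convex minimization

Let $f,g$ be proper, closed and convex functions on Hilbert spaces, and let $A$ be a bounded linear operator. Assume that $\mathcal L(x,y)=f(x)+\langle y,Ax\rangle-g^*(y)$ has a saddle point, and let $\bar u=(\bar x,\bar y)$ be the one of least norm. For $\tau>0$ with $\tau\|A\|<1$, the primal-dual algorithm of [1, Section 4.3] is (S$_k$) with
$$C=\begin{pmatrix}I&-\tau A^*\\-\tau A&I\end{pmatrix},\qquad M(x,y)=\tau\big(\partial f(x)+A^*y,\ \partial g^*(y)-Ax\big).$$
Put $s_1=\|A\|$ and $s_2=\inf_{\operatorname{rank}F\le1}\|A-F\|$, and define
$$\rho_A=\frac a2\Big(\frac1{1+\tau s_1}+\frac1{1+\tau s_2}\Big),\qquad r=\min\Big\{1,\frac{1+\rho_A}2\Big\}.$$

**Corollary 5.1.** *In this setting, $\|\xi_k\|=O(k^{-r})$ and $\mathcal L(x_k,\bar y)-\mathcal L(\bar x,y_k)=o(k^{-r})$. If $g$ is the indicator function of $\{b\}$, then $\|Ax_k-b\|$ and $|f(x_k)-f(\bar x)|$ are $O(k^{-r})$. If moreover $\rho_A>1$, then*
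$$k(Ax_k-b)\to\frac a\tau\,\bar y,\qquad k\big(f(x_k)-f(\bar x)\big)\to-\frac a\tau\|\bar y\|^2.$$

*Proof.* If $\operatorname{rank}F\le1$, every plane contains a unit vector $(x,y)$ with $\langle Fx,y\rangle=0$. Hence $c_l\le1+\tau s_l$ for $l=1,2$, and $\rho\ge\rho_A$. By convexity and concavity,
$$0\le\mathcal L(x_k,\bar y)-\mathcal L(\bar x,y_k)\le\tau^{-1}\langle\xi_k,u_k-\bar u\rangle.$$
In the constrained case, this gap equals $f(x_k)-f(\bar x)+\langle\bar y,Ax_k-b\rangle$, and the second component of $\xi_k$ is $\tau(b-Ax_k)$. All claims now follow from Theorem 5.1 and $u_k\to\bar u$. □

## 6. Examples for Optimality and Comparison

Let $V\subset\mathcal H$ be a plane. Choose a basis $e_1,e_2$ of $V$ that is orthonormal for $\langle\cdot,\cdot\rangle_C$ and orthogonal for $\langle\cdot,\cdot\rangle$, with $\|e_1\|\le\|e_2\|$. Put
$$\rho_V=\frac a2\big(\|e_1\|^2+\|e_2\|^2\big),\qquad\gamma_V=\frac a2\big(\|e_2\|^2-\|e_1\|^2\big).$$
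The numbers $\|e_l\|^{-2}$ are the eigenvalues of the compression of $C$ to $V$. The min-max principle gives $\inf_V\rho_V=\rho$. The infimum is attained when $c_1$ and $c_2$ have orthogonal eigenvectors, and in particular in finite dimension.

Identify $xe_1+ye_2$ with $x+iy\in\mathbb C$. For $\omega>0$ and $b\in V$, define
$$M_{\omega,b}\,z=\omega\,C\big(i(z-b)\big)+V^\perp\quad(z\in V),\qquad M_{\omega,b}\,z=\emptyset\quad(z\notin V).$$
This operator is the direct sum of a skew affine map on $V$ and the normal cone to $\{0\}$ in $V^\perp$. It is therefore maximally monotone. Its only zero is $b$, and $\|M_{\omega,b}^\circ z\|\asymp\omega|z-b|$.

**Theorem 6.1.** *Let $C$ satisfy (H$_0$), and let $V$ be any plane.*

1. *Every nonzero solution of (S$_0$) with $M=M_{1,0}$ satisfies $\liminf_{t\to\infty}t^{\rho_V}\|M^\circ u(t)\|>0$.*
2. *If $\rho_V<1$, there is $c>0$ such that, for every large $N$, the algorithm (S$_k$) with $u_0=0$ and $M=M_{N^{-1/2},e_1}$ satisfies*
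$$\|M^\circ u_N\|\ge c\,\|\bar u\|\,N^{-(1+\rho_V)/2}.$$
3. *If $Mu=u-b$ with $b\ne0$, the residual is not $o(1/t)$ for (S$_0$), and not $o(1/k)$ for (S$_k$).*

*Consequently, for no $C$ and $a$ can the exponent in Theorem 4.1 or Theorem 5.1(1) be increased.*

The rotation speed $N^{-1/2}$ in (2) is the one used by Gu and Yang [7]. For scalar anchoring weights, a rotation is also the example in [4], and Shehu [13] computed the decay of Halpern's iterates on slow rotations.

*Proof.* Within this proof, write $\rho,\gamma$ for $\rho_V,\gamma_V$, and let $Bz=\rho z-\gamma\bar z$. Constants may depend on $V$.

(1) Testing (S$_0$) against $V$ gives $\dot z=-iz-Bz/t$. Hence
$$\frac d{dt}|z|^2=-\frac{2\rho}t|z|^2+\frac{2\gamma}t\operatorname{Re}z^2,\qquad\frac d{dt}\operatorname{Im}z^2=-2\operatorname{Re}z^2+O\Big(\frac{|z|^2}t\Big).$$
For large $t$, the function $\mathcal E=|z|^2+\frac\gamma t\operatorname{Im}z^2$ is comparable to $|z|^2>0$ and satisfies $\dot{\mathcal E}=(-2\rho/t+O(t^{-2}))\,\mathcal E$. Thus $t^{2\rho}\mathcal E$ has a positive limit.

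(2) Put $\omega=N^{-1/2}$. The iteration reads
$$z_k-z_{k-1}+i\omega(z_k-1)+\frac{Bz_k}{t_k}=0,\qquad z_0=0,\tag{6.1}$$
and $|z_k|\lesssim1$ by Lemma 2.1(1). Fix a large number $t_*$ and let $K=\lfloor t_*/\omega\rfloor$.

*An oscillation is present at time $K$.* With $J$ denoting Bessel functions, let
$$\Pi(t)=t^{\rho+1/2}\big(J_{\gamma+1/2}(t)+iJ_{\gamma-1/2}(t)\big).$$
The Bessel recurrences give $\Pi'=-i\Pi+B\Pi/t$. Moreover, $\Pi$ is $t^{\rho+\gamma}$ times an entire function, and $|\Pi(t)|\lesssim t^\rho$ for $t\ge1$. Setting $\Pi_k=\Pi(\omega k)$, we get from (6.1)
$$
\begin{aligned}
\langle\Pi_k,z_k\rangle_C-\langle\Pi_{k-1},z_{k-1}\rangle_C
={}&\omega\operatorname{Im}\Pi_{k-1}\\
&+\big\langle\Pi_k-\Pi_{k-1}+i\omega\Pi_{k-1}-B\Pi_{k-1}/t_k,\ z_k\big\rangle_C.
\end{aligned}
$$
By Taylor's formula, the last term has modulus at most $c(t_*)(\omega k)^{\rho+\gamma}k^{-2}$ for $1\le k\le K$. The sum of these bounds tends to zero as $N\to\infty$. Therefore
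$$\lim_{N\to\infty}\langle\Pi(t_*),z_K-1\rangle_C=\int_0^{t_*}\operatorname{Im}\Pi\,dt-\operatorname{Re}\Pi(t_*)=-(\rho-\gamma)\int_0^{t_*}t^{\rho-1/2}J_{\gamma+1/2}(t)\,dt.$$
Since $0\le\gamma<\rho<1$, Weber's integral [14, (10.22.43)] gives
$$\int_0^\infty t^{\rho-1/2}J_{\gamma+1/2}(t)\,dt=2^{\rho-1/2}\,\frac{\Gamma\big(\frac{1+\rho+\gamma}2\big)}{\Gamma\big(1-\frac{\rho-\gamma}2\big)}>0.$$
So there is $c_0>0$ such that, for every large $t_*$ and all $N\ge N(t_*)$,
$$|z_K-1|\ge c_0\,t_*^{-\rho}.\tag{6.2}$$

*The oscillation survives until time $N$.* For $k\ge K$ set
$$\zeta_k=z_k-1-\frac{i(\rho-\gamma)}{\omega t_k},\qquad Z_k=\zeta_k+\frac{i\gamma}{2\omega t_k}\,\bar\zeta_k.$$
Then $|Z_k-(z_k-1)|\lesssim1/(\omega k)$. For $k>K$, substitution in (6.1) gives, with constants independent of $t_*$,
$$\zeta_{k-1}=\Big(1+i\omega+\frac\rho{t_k}\Big)\zeta_k-\frac\gamma{t_k}\bar\zeta_k+O\Big(\frac1{\omega k^2}\Big),$$
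and therefore
$$Z_{k-1}=\Big(1+i\omega+\frac\rho{t_k}\Big)Z_k+O\Big(\frac1{\omega k^2}\Big).$$
Since $N\omega^2=1$, we have $\prod_{K<k\le l}|1+i\omega+\rho/t_k|\lesssim(l/K)^\rho$ for $K\le l\le N$. Iterating, and using $\rho<1$, we obtain
$$|z_K-1|\lesssim\Big(\frac NK\Big)^\rho|z_N-1|+\frac1{t_*}.$$
Fix $t_*$ so large that the last term, with its constant, is less than half of the bound (6.2). Then $|z_N-1|\gtrsim N^{-\rho/2}$, and multiplication by $\omega$ gives the claim.

(3) If $u(t)-b=o(1/t)$, then $tC\dot u(t)\to-ab\ne0$, which contradicts the boundedness of $u$. The discrete case is identical.

For the final assertion, use (3) when the number $\rho$ of the Introduction is at least $1$. Otherwise use (1) and (2), with $\rho_V$ arbitrarily close to that number. □

**Example 6.1** (One dominant eigenvalue). Let $C=I+(\Lambda-1)P$, where $P$ is an orthogonal projection of rank one and $\Lambda>1$. Take $a=2$, so that $\rho=1+1/\Lambda$. The exponent given by [1] is $1/\Lambda$, whereas the optimal exponent is $1$, and $k\|\xi_k\|\to2\|\bar u\|$. To obtain the exponent $1$ from [1], one must take $a>2\Lambda$. By Theorem 5.1(2), this multiplies the limit of $k\|\xi_k\|$ by more than $\Lambda$ whenever $\bar u\ne0$.

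## 7. Conclusion and Comments

For each preconditioner satisfying (H$_0$), the optimal exponent is determined by $a$, $c_1$ and $c_2$. The threshold for the exponent $1$ is the same for the system and for the algorithm. Below it, the algorithm has the larger exponent, because of the dissipation $|v_j-v_k|^2$ created by the implicit step.

Above the threshold, increasing $a$ increases the limit $a\|\bar u\|$ of $k\|\xi_k\|$, unless $\bar u=0$. This is compatible with the gains from large parameters observed in [1, Section 5], where every test problem has $\bar u=0$.

The lower bounds have two limitations. The operator in Theorem 6.1(2) depends on the horizon $N$. Also, optimality is proved over all maximally monotone operators, and we do not claim it for the subclass of Section 5.2, where $M$ and $C$ are linked through $A$.

## Appendix A. A Summation Lemma

**Lemma A.1.** *Let $0<p\le1$. For $j,k\ge0$, let $\alpha_k=\Gamma(k+p)/k!$ and $F_{jk}=\alpha_j\alpha_k(k-j)\kappa_p(k-j)$. Let $\{Q_k\}$ be a bounded real sequence, and let $\{\theta_k\}\subset[0,1]$ be finitely supported, with $\theta_0=0$. Then*
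$$\Big|\sum_{j<k}F_{jk}\,\theta_j\theta_k\,(Q_j-Q_k)\Big|\le c(p)\,\sup_k|Q_k|\,\sum_{l\ge0}|\theta_{l+1}-\theta_l|.$$

In Proposition 3.2, we have $\Omega_{jk}(\varepsilon_j-\varepsilon_k)=aF_{jk}\theta_j\theta_k$, and the last sum above is at most $2$.

*Proof.* Each row of the antisymmetric matrix $F$ is absolutely summable. We first show that
$$\sum_{k\ge0}F_{jk}=0\qquad(j\ge1).\tag{A.1}$$
The $m$th Fourier coefficient of $S_p'$ is $-im\kappa_p(m)$, and $\sum_k\alpha_kz^k=\Gamma(p)(1-z)^{-p}$. For $0<r<1$, the $j$th Fourier coefficient of $\Gamma(p)S_p'(\omega)(1-re^{i\omega})^{-p}$ is therefore
$$i\sum_kr^k\alpha_k(k-j)\kappa_p(k-j).$$
These functions are dominated on $[-\pi,\pi]$ by $c|\omega|^{p-1}$. As $r\to1$, they converge in $L^1$ to
$$i\,\Gamma(p+1)\,(1+e^{-i\omega})(1-e^{-i\omega})^{p-1}.$$
The Fourier coefficients of positive index of this limit vanish, which proves (A.1).

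By (A.1) and antisymmetry, the finite number $\Phi=\sum_{j\le l<k}F_{jk}$ does not depend on $l\ge0$. For the same reasons, and since $\theta_0=0$, the sum to be estimated equals
$$\sum_jQ_j\theta_j\sum_kF_{jk}(\theta_k-\theta_j).$$
As $F_{jk}\ge0$ for $j<k$, its modulus is at most
$$2\sup_k|Q_k|\sum_{j<k}F_{jk}\sum_{j\le l<k}|\theta_{l+1}-\theta_l|=2\Phi\,\sup_k|Q_k|\sum_l|\theta_{l+1}-\theta_l|.\qquad\square$$
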